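# Never Worse Than Majority Voting: Accuracy Guarantees for LLM Aggregation with Higher-Order Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai et al. (2025) proposed Inverse Surprising Popularity (ISP) for combining the answers of several large language models (LLMs) without labels. Their main theorem ranks ISP above majority voting (MV), and MV above surprising popularity (SP), by the expected score of the true label. A higher expected score does not imply a higher chance of being right. We prove the same ranking for accuracy itself. It holds for any number of agents and labels, and separately at every level of an unobserved question difficulty. The proof gives a general result: a weight function never loses to MV if and only if it is nondecreasing in an agent's log-odds and its ratio to the log-odds is nonincreasing. With $K$ labels, we also show that the strength of ISP's correction can safely be raised from order $1/K$ to order $1/\log K$, and that this order is optimal. Finally, we give a finite-sample accuracy guarantee with no additive loss.

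## 1 Introduction

Majority voting is the usual way to merge the answers of several LLMs. It ignores differences between the models, and measuring those differences directly requires labels. Ai et al. (2025) therefore use *second-order information*, the pairwise distributions of the models' answers. They compare MV, the SP rule of Prelec et al. (2017), and their own ISP rule. Each rule selects the label with the largest *advantage*, and their Theorem 4.1 states that the true label $S^*$ satisfies

$$\mathbb E[Adv_{ISP}(S^*)]\ge \mathbb E[Adv_{MV}(S^*)]\ge \mathbb E[Adv_{SP}(S^*)].$$

This inequality does not say which rule is right more often. Take three independent binary agents of accuracy $3/4$ and triple the weight of one. The expected advantage rises from $3/4$ to $5/4$, while the accuracy falls from $27/32$ to $3/4$. We therefore ask:

> *Is ISP at least as accurate as majority voting on every panel of agents, and which other weightings have this guarantee?*

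**Overview of Results.** Our main result (Theorem 4.2) is

$$\mathrm{Acc}(f_{ISP})\ge \mathrm{Acc}(f_{MV})\ge \mathrm{Acc}(f_{SP}).$$

It needs no assumption beyond those of Ai et al. It also covers their extension in which question difficulty correlates the agents, and there it holds conditionally on each difficulty. When all abilities are positive and finite, each inequality is strict unless the two rules coincide.

We derive this from a comparison theorem for general aggregators, with an explicit lower bound on the gain (Theorem 3.1). The same theorem leads to an exact description of the weight functions that never lose to MV (Theorem 3.2).

We then go beyond ISP. The three rules belong to a family with a strength parameter $\lambda$, and ISP has $\lambda=1/(K-1)$. Every $\lambda\in[0,4/\log K]$ keeps the guarantee, whereas for large $K$ every $\lambda\ge15/\log K$ loses it. On large heterogeneous panels, increasing $\lambda$ within the safe range reduces the error by an exponential factor (Theorem 4.3). Theorem 4.4 treats ISP computed from finitely many questions.

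**Additional Discussions on Related Works.** The closest result is the theorem of Ai et al. above. The literature on *weighted voting* identifies the optimal weights (Nitzan & Paroush, 1982; Shapley & Grofman, 1984) and gives error bounds and exponents (Berend & Kontorovich, 2014; Li & Yu, 2014; Gao et al., 2016). These results do not order two suboptimal rules on every finite panel, which is what our question requires. Appendix A discusses further work and the origins of our techniques.

## 2 Model

We use the model of Ai et al., including their extension to varying difficulty, which follows Whitehill et al. (2009). There are $N\ge2$ agents and a set $S$ of $K\ge2$ labels. After the options are shuffled, the true label $S^*$ is uniform on $S$. The agents have *abilities* $\beta_1\ge\dots\ge\beta_N\ge0$; the ordering is only for the analysis. Each question has a *difficulty level* $\alpha>0$, drawn independently of $S^*$ from an arbitrary unknown distribution.

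**Assumption 2.1.** Given $(S^*,\alpha)$, the answers $A_1,\dots,A_N$ are independent, and
$$\mathbb P(A_i=s\mid S^*,\alpha)=\frac{e^{\alpha\beta_i\mathbf 1\{s=S^*\}}}{K-1+e^{\alpha\beta_i}}.$$

This assumption is in force throughout. The case $\alpha\equiv1$ is the main model of Ai et al., which we call the *independent model*. There, agent $i$ has accuracy $x_i=\sigma_K(\beta_i)\ge1/K$, where $\sigma_K(b)=e^b/(K-1+e^b)$.

An aggregator $f$ outputs label $s$ on the profile $a\in S^N$ with probability $f(s\mid a)$. For $w\in\mathbb R^N$, write
$$V_w(a,s)=\sum_i w_i\mathbf 1\{a_i=s\},\qquad n_s(a)=\sum_i\mathbf 1\{a_i=s\}.$$
The *weighted vote* $f^w$ outputs a uniformly random maximizer of $V_w(a,\cdot)$. MV is the case $w=(1,\dots,1)$.

Given $\alpha$, the joint law of the answers and the true label is
$$p_\alpha(a,s)=e^{\alpha V_\beta(a,s)}/Z_\alpha,\qquad Z_\alpha=K\prod_i(K-1+e^{\alpha\beta_i}).\tag{1}$$
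We write $\mathrm{Acc}_\alpha(f)=\sum_{a,s}f(s\mid a)p_\alpha(a,s)$ and $\mathrm{Acc}(f)=\mathbb E_\alpha\mathrm{Acc}_\alpha(f)$.

## 3 Tempering First-order Information

By (1), the weights $w=\beta$ are optimal. We study weights that rank the agents correctly but may understate their differences. Call $v\in(0,\infty)^N$ *tempered* if
$$v_1\ge\dots\ge v_N\qquad\text{and}\qquad\frac{\beta_1}{v_1}\ge\dots\ge\frac{\beta_N}{v_N}.$$

Let $a^{ij}$ be the profile $a$ with the answers of agents $i$ and $j$ exchanged. An aggregator $f$ *favors ability* if
$$f(s\mid a^{ij})\ge f(s\mid a)\qquad\text{whenever } i<j\text{ and }a_j=s\ne a_i.$$
In words, a label is never hurt by trading a supporter for a stronger one. The aggregator *opposes ability* if the reverse inequality always holds. MV does both.

Let $\Lambda(p,q)=(p-q)/\log(p/q)$ denote the logarithmic mean, with $\Lambda(p,p)=p$.

**Theorem 3.1.** *Let $f$ favor ability, let $g$ oppose ability, and let $v$ be tempered. Suppose that $V_v(a,s)\ge V_v(a,t)$ whenever $f(s\mid a)g(t\mid a)>0$. Then for every $\alpha>0$,*
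$$\mathrm{Acc}_\alpha(f)-\mathrm{Acc}_\alpha(g)\ge\frac{\alpha\beta_N}{v_N}\sum_{a,s,t}f(s\mid a)\,g(t\mid a)\,\Lambda\big(p_\alpha(a,s),p_\alpha(a,t)\big)\big(V_v(a,s)-V_v(a,t)\big)\ge0.\tag{2}$$
*The conclusion $\mathrm{Acc}_\alpha(f)\ge\mathrm{Acc}_\alpha(g)$ still holds if the tempered vector in the hypothesis depends on $n_t(a)-n_s(a)$.*

The first inequality in (2) is an equality when $v=\beta$. Taking $f=f^v$ and $g=f_{MV}$ shows that tempered weights never lose to MV. For weights given by a fixed function of ability, the converse also holds.

**Theorem 3.2.** *Let $\psi:(0,\infty)\to(0,\infty)$, and give each agent the weight $\psi(\beta_i)$. The following are equivalent.*

1. *$\psi(b)$ is nondecreasing and $\psi(b)/b$ is nonincreasing.*
2. *The weighted vote is at least as accurate as MV for all $K$, $N$, $\alpha$ and positive abilities.*
3. *Statement 2 holds when restricted to $K=2$ and $\alpha=1$.*

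**Corollary 3.3.** *In the independent model with all $x_i>1/K$, each of the following weightings is at least as accurate as MV:*

- *clipped optimal weights $\min\{\beta_i,C\}$, for any $C>0$;*
- *the linear weights $2x_i-1$, when $K=2$;*
- *the raw accuracies $x_i$, when $K\le8$.*

## 4 Leveraging Second-order Information Safely

We now assume that the abilities are unknown. As in Ai et al., we first treat the pairwise answer distributions as exact, and we estimate them in Section 4.3.

### 4.1 Popularity Rules as Weighted Votes

The advantages defined by Ai et al. are $Adv_{MV}(s)=n_s(a)-N/K$ and
$$Adv_{SP}(s)=n_s(a)-\frac1{N-1}\sum_i\sum_{j\ne i}\mathbb P(A_i=s\mid A_j=a_j),$$
$$Adv_{ISP}(s)=n_s(a)-\frac1{(N-1)(K-1)}\sum_i\sum_{j\ne i}\sum_{t\ne a_j}\mathbb P(A_i=s\mid A_j=t).\tag{3}$$
Each rule outputs a uniformly random maximizer. Define the *agreement score* of agent $j$ by
$$c_j=\frac1{N-1}\sum_{i\ne j}\frac{K\,\mathbb P(A_i=A_j)-1}{K-1}.\tag{4}$$

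> **Algorithm 1: Agreement-Weighted Vote $F_\lambda$**
>
> 1. **Input:** the agreement rates $\mathbb P(A_i=A_j)$ and a strength $\lambda\in\mathbb R$.
> 2. Compute $c_1,\dots,c_N$ from (4) and observe the profile $a$.
> 3. **Output:** a uniformly random maximizer of $Adv_\lambda(s)=\sum_j(1+\lambda c_j)\big(\mathbf 1\{a_j=s\}-1/K\big)$.

Thus $F_\lambda$ is the weighted vote with weights $1+\lambda c_j$.

**Proposition 4.1.** *The advantages of SP, MV and ISP equal $Adv_\lambda$ with $\lambda=-1$, $0$ and $1/(K-1)$, respectively. With $x_j=\mathbb P(A_j=S^*)$,*
$$\mathbb E[Adv_\lambda(S^*)-Adv_{MV}(S^*)]=\lambda\sum_jc_j(x_j-1/K).\tag{5}$$

Equation (5) recovers the theorem of Ai et al. It also shows that the expected advantage can be inflated at will by increasing $\lambda$. Accuracy is more delicate, because ISP does not improve on MV profile by profile.

**Example 1.** Let $K=2$. Take one agent of accuracy $1$, four of accuracy $0.95$ and four of accuracy $0.5$. Their ISP weights are $1.45$, $1.41625$ and $1$. Suppose the four agents of accuracy $0.95$ disagree with the other five. ISP follows those four, by $5.665$ to $5.45$, although the majority is certainly right.

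### 4.2 From Expected Advantage to Accuracy

Our main theorem shows that such losses are always offset on other profiles. Define
$$\kappa_K=\frac{K\log(K-1)-2(K-2)}{4(K-1)},\qquad\lambda_K=\frac1{\kappa_K},$$
with $\lambda_2=\infty$. Appendix C.2 shows that $\lambda_K\ge4/\log K>1/(K-1)$.

**Theorem 4.2.** *For all real $\mu\le0\le\lambda\le\lambda_K$ and every $\alpha>0$,*
$$\mathrm{Acc}_\alpha(F_\lambda)\ge\mathrm{Acc}_\alpha(f_{MV})\ge\mathrm{Acc}_\alpha(F_\mu).$$
*In particular, for every distribution of difficulty,*
$$\mathrm{Acc}(f_{ISP})\ge\mathrm{Acc}(f_{MV})\ge\mathrm{Acc}(f_{SP}).$$
*If $\beta_N>0$ and $\lambda<\lambda_K$, each inequality is strict unless its two aggregators are identical. In the independent model, the non-strict inequalities also hold when some $x_i=1$.*

The safe range extends far past ISP. For $K=4$, ISP uses $\lambda=1/3$, while $\lambda_4\approx30.4$. By (5), for fixed accuracies, $F_{\lambda_K}$ gains $\Theta(1/\log K)$ over MV in expected advantage, compared with $\Theta(1/K)$ for ISP. The next theorem shows that the extra strength also reduces the error on large panels, and that its order cannot be improved.

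**Theorem 4.3.** *In the independent model, fix a base panel with positive abilities and replace each agent by $n$ conditionally independent copies. Let $\mathrm{Err}_n(\lambda)$ be the error probability of $F_\lambda$ on the resulting panel.*

1. *If the abilities are not all equal, then for all real $-1\le\lambda<\lambda'\le\lambda_K$,*
$$\lim_{n\to\infty}\frac1n\log\frac{\mathrm{Err}_n(\lambda')}{\mathrm{Err}_n(\lambda)}<0.$$
2. *For all sufficiently large $K$ and every $\lambda\ge15/\log K$, the base panel with accuracies $(3/4,1/2)$ satisfies*
$$\lim_{n\to\infty}\frac1n\log\frac{\mathrm{Err}_n(\lambda)}{\mathrm{Err}_n(0)}>0.$$

### 4.3 Estimated Second-order Information

Let $\hat f_{ISP}$ be the empirical rule of Ai et al. It replaces the conditional probabilities in (3) by their frequencies on $M$ i.i.d. unlabeled questions. Let $\gamma$ be the smallest positive difference between two agreement scores, with $\gamma=1$ if all scores are equal.

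**Theorem 4.4.** *Let $N\ge3$, $\beta_N>0$ and $\delta\in(0,1)$. If*
$$M\ge64K^3N^2\gamma^{-2}\log(3N^2K^2/\delta),$$
*then with probability at least $1-\delta$ over the sample, $\mathrm{Acc}_\alpha(\hat f_{ISP})\ge\mathrm{Acc}_\alpha(f_{MV})$ for all $\alpha>0$. This holds for any tie-breaking in $\hat f_{ISP}$, and also if the question being aggregated is added to the sample.*

The finite-sample theorem of Ai et al. concerns the advantage and loses an additive $\tilde O(M^{-1/2})$. Theorem 4.4 concerns accuracy and has no additive loss, but its sample size depends on $\gamma$.

## 5 Conclusion and Discussion

ISP is at least as accurate as MV on every panel and at every difficulty level, and MV is at least as accurate as SP. The reason is that ISP's weights are tempered. They stay tempered under a much stronger correction than ISP applies.

Several questions remain open. What is the exact largest safe strength? For large $K$ we determine it only within a factor of $15/4$. Are more weight functions safe when $K\ge3$ is fixed? Our converse uses binary panels. Does the ranking survive when agents are drawn to the same wrong option? Assumption 2.1 excludes that kind of dependence.

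## A Omitted Details in Section 1

### A.1 Related Works

**Label-free aggregation.** One can estimate the accuracies and then apply the optimal weights (Dawid & Skene, 1979; Bonald & Combes, 2017; Rozza et al., 2026). In the independent model with three informative agents, exact agreement rates determine the optimal rule, and we do not claim to beat that rule. This identification uses the rank-one structure of the off-diagonal covariances (Parisi et al., 2014), which varying difficulty generally destroys. Our guarantees do not need it.

Balasubramanian et al. (2026) raise estimation error and latent difficulty as concerns for ISP. Theorems 4.2 and 4.4 address both within Assumption 2.1. Two other recent comparisons with equal weighting are asymptotic: that of Manfredi (2026) in the number of voters, and that of Ahn (2026), for ordinal ratings, in the number of items.

**Techniques.** Shifted families come from extremal set theory (Erdős et al., 1961; Katona, 1964). Our induction was suggested by Dzindzalieta et al. (2011), who compare weighted and unweighted symmetric random walks by induction and through Katona's theorem. The last step of Lemma B.1 is the standard single-crossing argument, and the exponent calculation in Appendix C.3 is a standard use of Cramér's theorem. To our knowledge, Lemma B.1 and the accuracy comparisons derived from it are new.

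## B Omitted Details in Section 3

### B.1 An Odd-moment Inequality

Let $U\subseteq[N]$. For $z\in\{\pm1\}^U$, inner products such as $\beta\cdot z$ are taken over $U$. Call $\phi:\{\pm1\}^U\to[0,\infty)$ *shifted* if, for all $i<j$ in $U$, changing $(z_i,z_j)$ from $(-1,+1)$ to $(+1,-1)$ never decreases $\phi$.

**Lemma B.1.** *Let $v$ be tempered. Let $\phi$ be shifted, with $\phi(z)=0$ whenever $v\cdot z<0$. Then for every integer $r\ge0$,*
$$\sum_z\phi(z)(\beta\cdot z)^{2r+1}\ge\frac{\beta_N}{v_N}\sum_z\phi(z)(v\cdot z)(\beta\cdot z)^{2r}\ge0.$$

*Proof.* The second inequality holds term by term. We prove the first by induction on $|U|$, for all $r$ at once. If $U$ is empty, both sides vanish. Otherwise, for $j\in U$ put
$$m_j=\sum_z\phi(z)\,z_j\,(\beta\cdot z)^{2r}.$$

We first show that $m_i\ge m_j$ for $i<j$ in $U$. Let $y$ denote the coordinates in $U\setminus\{i,j\}$. Write $\phi_+(y)$ and $\phi_-(y)$ for the values of $\phi$ at $(z_i,z_j)=(+1,-1)$ and $(-1,+1)$, respectively. Put $d=\beta_i-\beta_j\ge0$. Since $\phi_+\ge\phi_-$,
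$$\begin{aligned}\frac{m_i-m_j}2&=\sum_y\Big[\phi_+(y)(\beta\cdot y+d)^{2r}-\phi_-(y)(\beta\cdot y-d)^{2r}\Big]\\&\ge\sum_y\phi_-(y)\Big[(\beta\cdot y+d)^{2r}-(\beta\cdot y-d)^{2r}\Big]\\&=2\sum_{\substack{1\le k<2r\\k\text{ odd}}}\binom{2r}{k}d^{2r-k}\sum_y\phi_-(y)(\beta\cdot y)^k.\end{aligned}$$
The function $\phi_-$ is shifted, and $\phi_-(y)>0$ implies $v\cdot y\ge v_i-v_j\ge0$. The induction hypothesis therefore applies to $\phi_-$, and every inner sum is nonnegative. Hence $m_i\ge m_j$.

Next,
$$\sum_jv_jm_j=\sum_z\phi(z)(v\cdot z)(\beta\cdot z)^{2r}\ge0,$$
so some $m_j$ is nonnegative. Let $l$ be the last such index, and put $\rho=\beta_l/v_l$. For $j\le l$, both $m_j$ and $\beta_j-\rho v_j$ are nonnegative. For $j>l$, both are nonpositive. Therefore
$$\sum_z\phi(z)(\beta\cdot z)^{2r+1}=\sum_j\beta_jm_j\ge\rho\sum_jv_jm_j\ge\frac{\beta_N}{v_N}\sum_jv_jm_j.\qquad\square$$

### B.2 Proof of Theorem 3.1

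We have
$$\mathrm{Acc}_\alpha(f)-\mathrm{Acc}_\alpha(g)=\sum_{s\ne t}\sum_af(s\mid a)g(t\mid a)\big[p_\alpha(a,s)-p_\alpha(a,t)\big].$$
Fix an ordered pair $s\ne t$. Partition the profiles into cells according to the set $U=\{i:a_i\in\{s,t\}\}$ and the answers outside $U$. Within a cell, identify $a$ with $z\in\{\pm1\}^U$, where $z_i=+1$ means $a_i=s$. Put $\phi(z)=f(s\mid a)g(t\mid a)$.

To see that $\phi$ is shifted, let $i<j$, $a_i=t$ and $a_j=s$. Since $f$ favors ability, $f(s\mid a^{ij})\ge f(s\mid a)$. Since $g$ opposes ability, the definition applied to the profile $a^{ij}$ and the label $t$ gives $g(t\mid a)\le g(t\mid a^{ij})$. So neither factor decreases. Moreover, $v\cdot z=V_v(a,s)-V_v(a,t)$, so $\phi$ vanishes where $v\cdot z<0$.

By (1), there is a constant $C>0$ on the cell such that $p_\alpha(a,s)=Ce^{\alpha\beta\cdot z/2}$ and $p_\alpha(a,t)=Ce^{-\alpha\beta\cdot z/2}$. Their logarithmic mean is
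$$\Lambda(z)=C\sum_{r\ge0}\frac{(\alpha/2)^{2r}}{(2r+1)!}(\beta\cdot z)^{2r},$$
and their difference is $\alpha(\beta\cdot z)\Lambda(z)$. Applying Lemma B.1 to each term of the series gives
$$\sum_z\phi(z)\,\alpha(\beta\cdot z)\Lambda(z)\ge\frac{\alpha\beta_N}{v_N}\sum_z\phi(z)(v\cdot z)\Lambda(z)\ge0.$$
Summing over cells and pairs proves (2).

For the last assertion, split $\phi$ according to the value of $\sum_iz_i=n_s(a)-n_t(a)$. Exchanges preserve this value, so each piece is shifted. Apply the same argument to each piece with its own tempered vector. $\square$

### B.3 Proof of Theorem 3.2

**Lemma B.2.** *For $w\in\mathbb R^N$, the vote $f^w$ favors ability if $w_1\ge\dots\ge w_N$, and opposes ability if $w_1\le\dots\le w_N$.*

*Proof.* Let $i<j$ and $a_j=s\ne a_i$. The exchange adds $\Delta=w_i-w_j$ to the score of $s$, subtracts $\Delta$ from the score of $a_i$, and leaves the other scores unchanged. If $\Delta=0$, the output distribution is unchanged. If $\Delta>0$, then either $s$ had probability zero, or it was a maximizer and becomes the only one. If $\Delta<0$, apply the previous case to the reverse exchange. $\square$

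**1 implies 2.** The vector $v_i=\psi(\beta_i)$ is tempered, and $f^v$ outputs only maximizers of $V_v$. By Lemma B.2, Theorem 3.1 applies with $f=f^v$ and $g=f_{MV}$.

**2 implies 3.** This is immediate.

**3 implies 1.** Suppose $b<b'$ and $\psi(b)>\psi(b')$. With two agents of these abilities, the weighted vote follows the weaker one whenever they disagree. This is strictly worse than MV, so $\psi$ must be nondecreasing.

Now let $b\le b'\le(1+\frac1{k+1})b$. Take $k$ agents of ability $b'$ and $k+1$ agents of ability $b$. Every majority has total ability at least $(k+1)b$, and every minority has total ability at most $kb'<(k+1)b$. By (1), MV is the unique optimal aggregator. The weighted vote must therefore equal MV, which forces $k\psi(b')<(k+1)\psi(b)$.

For arbitrary $b<b'$, chain this inequality along a geometric progression from $b$ to $b'$ with
$$J_k=\Big\lceil\log(b'/b)\big/\log\big(1+\tfrac1{k+1}\big)\Big\rceil$$
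steps. We obtain $\psi(b')/\psi(b)\le(1+1/k)^{J_k}$. The right side tends to $b'/b$ as $k\to\infty$. $\square$

### B.4 Proof of Corollary 3.3

The functions $\min\{b,C\}$ and $2\sigma_2(b)-1=\tanh(b/2)$ are nondecreasing and concave on $[0,\infty)$, and they vanish at $0$. They therefore satisfy statement 1 of Theorem 3.2.

The function $\sigma_K$ is increasing. The derivative of $\sigma_K(b)/b$ is nonpositive exactly when $b(1-\sigma_K(b))\le1$, that is, when $(K-1)(b-1)\le e^b$. This holds for $K\le8$, because $e^b\ge e^2(b-1)$ and $e^2>7$. $\square$

## C Omitted Details in Section 4

Throughout this appendix, let
$$\theta(b)=\frac{K\sigma_K(b)-1}{K-1}=\frac{e^b-1}{e^b+K-1},\qquad\theta_i=\theta(\alpha\beta_i).$$
The function $\theta$ is strictly increasing from $[0,\infty)$ onto $[0,1)$.

### C.1 Proof of Proposition 4.1

Given $\alpha$, agent $i$ can be simulated by reporting $S^*$ with probability $\theta_i$ and a fresh uniform label otherwise. With probability $r_{ij}=\mathbb E_\alpha[\theta_i\theta_j]$, agents $i$ and $j$ both copy $S^*$. Otherwise their answers are independent and uniform. Hence
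$$\mathbb P(A_i=s\mid A_j=t)=\frac1K+r_{ij}\Big(\mathbf 1\{s=t\}-\frac1K\Big),\qquad c_j=\frac1{N-1}\sum_{i\ne j}r_{ij}.$$
Substitution gives $Adv_{SP}=Adv_{-1}$. Using also
$$\sum_{t\ne a_j}\Big(\mathbf 1\{s=t\}-\frac1K\Big)=-\Big(\mathbf 1\{s=a_j\}-\frac1K\Big)$$
gives $Adv_{ISP}=Adv_{1/(K-1)}$. The claim for MV and equation (5) follow from the definition of $Adv_\lambda$. $\square$

### C.2 Proof of Theorem 4.2

Let $h(b)=b\theta'(b)-\theta(b)$. Then $h(0)=0$, and $h'(b)=b\theta''(b)$ has the sign of $1-2\sigma_K(b)$ for $b>0$. So $h$ is maximized at $b=\log(K-1)$. At that point $\theta'=\frac K{4(K-1)}$ and $\theta=\frac{K-2}{2(K-1)}$. Using $\log(K-1)\le K-2$, we obtain
$$\max_{b\ge0}h(b)=\kappa_K,\qquad0\le\kappa_K\le\tfrac14\log(K-1)\le\tfrac14(K-2).\tag{6}$$

**Lemma C.1.** *For every $\kappa>0$ with $\kappa\ge\kappa_K$, the vector $v_j=\kappa+c_j$ is tempered. Equal abilities give equal agreement scores. If $N\ge3$ and $\beta_N>0$, then $\beta_i>\beta_j$ implies $c_i>c_j$.*

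*Proof.* Fix $i<j$. For each $\alpha$, put
$$q=\frac{\theta_i\theta_j}{N-1}\ge0,\qquad m=\frac1{N-1}\sum_{l\ne i,j}\theta_l\in[0,1].$$
Then $c_i=\mathbb E_\alpha[q+m\theta_i]$ and $c_j=\mathbb E_\alpha[q+m\theta_j]$. So $c_i-c_j=\mathbb E_\alpha[m(\theta_i-\theta_j)]\ge0$, which also gives the last two claims.

Now hold $\alpha$, $q$ and $m$ fixed. By (6), the function $b\mapsto(\kappa+q+m\theta(b))/b$ has derivative $(mh(b)-\kappa-q)/b^2\le0$. Comparing its values at $\alpha\beta_i$ and $\alpha\beta_j$ gives
$$\beta_j(\kappa+q+m\theta_i)\le\beta_i(\kappa+q+m\theta_j).$$
This inequality also holds when $\beta_j=0$. Averaging over $\alpha$ gives $\beta_jv_i\le\beta_iv_j$. $\square$

We may assume $\mu<0<\lambda$. Choose $\kappa>0$ with $\kappa\ge\kappa_K$ and $\lambda\kappa\le1$, taking $\lambda\kappa<1$ if $\lambda<\lambda_K$. Put $v_j=\kappa+c_j$. By Lemmas B.2 and C.1, $v$ is tempered, $F_\lambda$ favors ability, and $F_\mu$ opposes ability.

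For a profile $a$ and labels $s,t$, write
$$D=n_s(a)-n_t(a),\qquad G=V_c(a,s)-V_c(a,t),$$
so that $V_v(a,s)-V_v(a,t)=\kappa D+G$.

- Suppose $F_\lambda$ can output $s$ and MV can output $t$. Then $D\le0\le D+\lambda G$. Hence $G\ge0$ and $\kappa D+G\ge(1-\lambda\kappa)G\ge0$.
- Suppose MV can output $s$ and $F_\mu$ can output $t$. Then $D+\mu G\le0\le D$. Hence $G\ge0$ and $\kappa D+G\ge0$.

Theorem 3.1 now gives both inequalities. Proposition 4.1 and averaging over $\alpha$ give the statement for ISP and SP.

*Strictness.* Let $\beta_N>0$ and $\lambda\kappa<1$. In either case above, $\kappa D+G=0$ forces $D=G=0$. If the two accuracies are equal, (2) therefore gives $D=G=0$ for every profile and every pair of possible outputs. Each winner of one rule then ties with each winner of the other under both scores. The winner sets coincide, so the rules are identical.

*Perfect agents.* In the independent model, set $\theta_i=1$ when $x_i=1$. Proposition 4.1 is unchanged. The proof of Lemma C.1 shows that $v$ is nonincreasing, is constant on the perfect agents, and satisfies the ratio condition among the other agents. Keep $v$ and the aggregators fixed, and give all perfect agents a common finite ability $b$. For large $b$, the vector $v$ is tempered, so Theorem 3.1 applies as above. The accuracy of a fixed aggregator is continuous in $(x_1,\dots,x_N)$, so we may let $b\to\infty$. $\square$

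### C.3 Proof of Theorem 4.3

Let $j$ range over the base panel, and let $\bar\theta\in(0,1)$ be the mean of $\theta(\beta_j)$. As $n\to\infty$, the weight of each copy of agent $j$ tends to $w_j=\psi_\lambda(\beta_j)$, where
$$\psi_\lambda(b)=1+\lambda\bar\theta\,\theta(b).$$
For $\lambda\ge-1$, this function is continuous, bounded, and bounded away from zero.

*The error exponent.* Condition on $S^*=s$, fix $t\ne s$, and for one copy of the base panel put
$$X=\sum_jw_j\big(\mathbf 1\{A_j=t\}-\mathbf 1\{A_j=s\}\big).$$
This variable is bounded, has negative mean, and takes positive values. Let $T_n$ be a sum of $n$ independent copies of $X$. Since the weights converge, for each $\varepsilon>0$ and all large $n$,
$$\mathbb P(T_n\ge\varepsilon n)\le\mathrm{Err}_n(\lambda)\le(K-1)\,\mathbb P(T_n\ge-\varepsilon n).$$

Cramér's theorem (Dembo & Zeitouni, 1998, Section 2.2) states that for $\mathbb EX<y<\max X$,
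$$\frac1n\log\mathbb P(T_n\ge ny)\to\inf_{\tau\in\mathbb R}\big(\log\mathbb Ee^{\tau X}-\tau y\big).$$
The limit is finite and concave on this interval, hence continuous at $y=0$. Letting $\varepsilon\to0$ and rescaling $\tau$ by $2$ gives
$$\frac1n\log\mathrm{Err}_n(\lambda)\to L(\lambda):=\min_\tau\sum_jH_j\big(\tau\psi_\lambda(\beta_j)\big),$$
where
$$H_j(u)=\log\frac{2e^{\beta_j/2}\cosh\big((u-\beta_j)/2\big)+K-2}{e^{\beta_j}+K-1}.$$
Each $H_j(u)$ is strictly increasing in $|u-\beta_j|$. The minimizing $\tau$ is positive because $\mathbb EX<0$.

*Part 1.* Let $\tau$ attain $L(\lambda)$. By the intermediate value theorem, $\tau\psi_\lambda(b_0)=b_0$ for some $b_0>0$. Put $\tau'=b_0/\psi_{\lambda'}(b_0)$.

The ratio $\psi_{\lambda'}/\psi_\lambda$ is strictly increasing because $\lambda'>\lambda$. The function $\psi_{\lambda'}(b)/b$ is nonincreasing. This is clear for $\lambda'\le0$, and for $0<\lambda'\le\lambda_K$ its derivative is $(\lambda'\bar\theta h(b)-1)/b^2\le0$ by (6). Consequently,
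$$\tau\psi_\lambda(b)<\tau'\psi_{\lambda'}(b)\le b\quad\text{for }b>b_0,\qquad\tau\psi_\lambda(b)>\tau'\psi_{\lambda'}(b)\ge b\quad\text{for }0<b<b_0.$$
Passing from $(\tau,\lambda)$ to $(\tau',\lambda')$ therefore strictly decreases every term with $\beta_j\ne b_0$ and leaves the other terms unchanged. At least one such $j$ exists, so $L(\lambda')<L(\lambda)$.

*Part 2.* Here $\beta_2=\log(K-1)$ and $\beta_1=\beta_2+\log3$. The ratio $\rho=w_2/w_1\in(0,1]$ decreases in $\lambda$. At $\lambda=15/\log K$, as $K\to\infty$,
$$(1-\rho)\beta_1\to15\cdot\tfrac58\cdot\tfrac14=\tfrac{75}{32}>2\log3.$$
So $(1-\rho)\beta_1>2(\beta_1-\beta_2)$ for all large $K$ and all $\lambda\ge15/\log K$.

Let $\tau$ attain $L(\lambda)$, and put $d_j=|\tau w_j-\beta_j|$. Then
$$d_1+d_2\ge\rho(\tau w_1-\beta_1)+(\beta_2-\tau w_2)=\beta_2-\rho\beta_1>\beta_1-\beta_2.$$
Hence some $u\in[\beta_2,\beta_1]$ satisfies $|u-\beta_j|\le d_j$ for both $j$, with at least one inequality strict. It follows that $L(0)\le H_1(u)+H_2(u)<L(\lambda)$. $\square$

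### C.4 Proof of Theorem 4.4

*Estimation.* Put $\varepsilon=\gamma/(4KN)$, and note that $\gamma\le1$. Each count $\#\{A_j=t\}$ is binomial with mean $M/K$. By the Chernoff bound, it is below $M/(2K)$ with probability at most $e^{-M/(8K)}$.

Condition on agent $j$'s answers, and suppose this count is at least $M/(2K)$. By Hoeffding's inequality, a given estimate $\hat{\mathbb P}(A_i=s\mid A_j=t)$ errs by more than $\varepsilon/2$ with probability at most $2e^{-M\varepsilon^2/(4K)}$. A union bound shows that all counts are large and all errors are at most $\varepsilon/2$, except with probability at most
$$3N^2K^2e^{-M\varepsilon^2/(4K)}\le\delta.$$
Fix a sample for which this event holds. Adding any one question changes each estimate by at most $2K/M\le\varepsilon/2$. So in either version of the rule, every advantage is estimated within $N\varepsilon$.

Let $u_j=K-1+c_j$. By Proposition 4.1, $(K-1)Adv_{ISP}(s)$ equals $V_u(a,s)$ up to a constant. Thus $f=\hat f_{ISP}$ satisfies
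$$f(s\mid a)>0\ \Longrightarrow\ V_u(a,s)\ge\max_tV_u(a,t)-\eta,\qquad\eta:=2(K-1)N\varepsilon<\gamma/2.\tag{7}$$

*Symmetrization.* Let $\bar f$ be the average of $\hat f_{ISP}$ over all permutations of the agents that preserve abilities. These permutations preserve $p_\alpha$ and $V_u$. So $\bar f$ has the same accuracy as $\hat f_{ISP}$ and also satisfies (7).

We claim that $\bar f$ favors ability. Let $i<j$ and $a_j=s\ne a_i$. If $\beta_i=\beta_j$, the exchange does not change $\bar f$. Otherwise $u_i-u_j\ge\gamma$ by Lemma C.1. In that case, if $\bar f(s\mid a)>0$, then after the exchange $s$ leads every other label by at least $\gamma-\eta>\eta$. By (7), $\bar f(s\mid a^{ij})=1$. This proves the claim.

*Comparison.* Suppose $\bar f$ can output $s$ and MV can output $t$, so that $n_t(a)\ge n_s(a)$. If the counts are equal, use the tempered vector $v=(1,\dots,1)$. Otherwise use $v_j=u_j-\frac12$. This vector is tempered by Lemma C.1, since (6) gives $K-\frac32>\kappa_K$. By (7),
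$$V_v(a,s)-V_v(a,t)\ge-\eta+\tfrac12\big(n_t(a)-n_s(a)\big)\ge0.$$
The last assertion of Theorem 3.1 now gives $\mathrm{Acc}_\alpha(\bar f)\ge\mathrm{Acc}_\alpha(f_{MV})$ for every $\alpha>0$. $\square$
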